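\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\saa}{\sigma_{\ba\ba}}
\newcommand{\sab}{\sigma_{\ba\bb}}
\newcommand{\sbb}{\sigma_{\bb\bb}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ve}{vec}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\kurt}{kurt}
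\DeclareMathOperator{\MSE}{MSE}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short derivation of optimal covariance matrix shrinkage
under elliptical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ollila and Raninen determined the shrinkage parameters that minimize the
mean squared error (MSE) of the regularized sample covariance matrix for an
elliptical population with unknown mean. Their derivation passes through the
full covariance structure of the sample covariance matrix (SCM). This paper
gives a direct and self-contained proof. An orthogonal expansion of the error
shows that their formula holds for every distribution with finite fourth
order moments, provided that the kurtosis parameter is defined through the
Euclidean norm. Ellipticity serves only to identify this parameter, which is
done by comparing one coefficient of a polynomial. The same two steps also
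give their exact formula for the covariance matrix of the SCM.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hrinkage} toward a multiple of the identity is a standard
way to improve a covariance matrix estimate when there are few observations
per variable. To choose the amount of shrinkage, one needs to know how large
the sampling error is at the given sample size.

Throughout, $\bx_1,\ldots,\bx_n$, $n\geq2$, are independent copies of a
random vector $\bx\in\R^p$, $p\geq1$, with finite fourth order moments, mean
$\bmu$, and positive definite covariance matrix $\Sig$. With $\bar\bx$
denoting the sample mean, the \emph{sample covariance matrix} (SCM) and the
\emph{regularized} SCM are
\[
 \bS=\frac1{n-1}\sum_{i=1}^n(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\top,
 \quad
 \bS_{\alpha,\beta}=\beta\bS+\alpha\bI .
\]
The \emph{oracle shrinkage parameters} $(\alpha_o,\beta_o)$ minimize
\[
 \MSE(\bS_{\alpha,\beta})=\E\|\bS_{\alpha,\beta}-\Sig\|_\Fr^2 .
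\]

Ledoit and Wolf~\cite{LW} expressed the minimizer in terms of the MSE of the
SCM. Ollila~\cite{O17} made it explicit for elliptical populations with known
mean. The main theorem of Ollila and Raninen~\cite[Theorem~3]{OR} does so
when the mean is unknown. It is deduced from a formula for the
$p^2\times p^2$ covariance matrix of the SCM~\cite[Theorem~2]{OR}. The proof
of that formula uses Tyler's structure theorem for radial random
matrices~\cite{Tyler}, the polar representation of a spherical vector, and
the moments of the uniform distribution on the sphere. It then extracts two
constants, by separate calculations, from an auxiliary $n^2\times n^2$
covariance matrix. The complex-valued extension~\cite{ROT} follows the same
plan, and the review~\cite{O23} quotes the resulting moments from~\cite{OR}.

A second derivation can be assembled from classical results. One inserts the
fourth cumulant tensor of an elliptical distribution~\cite{Muirhead} into the
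covariance formula for multivariate $k$-statistics~\cite{Kaplan}, contracts
the indices, and applies~\cite{LW}. The work then lies in the two quoted
four-index formulas. Expressions for $\E[\tr(\bS^2)]$ under non-normal
sampling are also known; see Himeno and Yamada~\cite{HY} and, for known mean,
Lewis~\cite{Lewis}, who relates them to the elliptical case by quoting its
cumulants.

In this paper, we prove the theorem from the definitions, using none of these
results. The only fourth order quantity that the problem depends on is the
scalar $\E\|\bx-\bmu\|^4$, and it can be read off from one-dimensional
projections. Thus neither a cumulant tensor nor the covariance matrix of the
SCM has to be formed. The devices we use are classical. Lemma~\ref{lem:split}
is the Hoeffding decomposition of the $U$-statistic
$\bS$~\cite{Hoeffding,vdV}, the final minimization is that of~\cite{LW}, and
Lemma~\ref{lem:mixed} is an instance of polarization, which Kan~\cite{Kan}
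applied to elliptical moments of every order. Our contribution is the short
proof obtained by combining them.

Section~\ref{sec:general} solves the shrinkage problem for an arbitrary
distribution. Section~\ref{sec:ell} specializes the solution to elliptical
distributions, which completes the proof of the main theorem.
Section~\ref{sec:cov} recovers the covariance matrix of the SCM from the same
two lemmas, and Section~\ref{sec:concl} sums up.

\emph{Notation:} The Euclidean and Frobenius norms are $\|\cdot\|$ and
$\|\cdot\|_\Fr$, and $\be_1,\ldots,\be_p$ is the standard basis of $\R^p$. We
write $\by=\bx-\bmu=(y_1,\ldots,y_p)^\top$ and $\by_i=\bx_i-\bmu$. The
entries of $\Sig$ are $\sigma_{kl}$, and $\sab=\ba^\top\Sig\bb$ for
$\ba,\bb\in\R^p$. A centered random variable $u$ has kurtosis
$\kurt(u)=\E[u^4]/(\E[u^2])^2-3$.

\section{Oracle shrinkage parameters: the general case}\label{sec:general}

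As in~\cite{OR}, the \emph{scale} and the \emph{sphericity} of $\Sig$ are
\[
 \eta=\frac{\tr(\Sig)}p
 \quad\text{and}\quad
 \gamma=\frac{p\tr(\Sig^2)}{\tr(\Sig)^2},
\]
so that $\tr(\Sig)^2=p^2\eta^2$ and $\tr(\Sig^2)=p\eta^2\gamma$. We define a
third parameter $\kappa_*$ by
\begin{equation}\label{eq:kstar}
 \E\|\by\|^4=(1+\kappa_*)\big\{\tr(\Sig)^2+2\tr(\Sig^2)\big\}.
\end{equation}

The first lemma splits the error of the SCM into uncorrelated pieces.

\begin{lemma}\label{lem:split}
Let $\bA_i=\by_i\by_i^\top-\Sig$ and, for $i<j$, let
$\bB_{ij}=\by_i\by_j^\top+\by_j\by_i^\top$. Then
\begin{equation}\label{eq:split}
 \bS-\Sig=\frac1n\sum_i\bA_i-\frac1{n(n-1)}\sum_{i<j}\bB_{ij}.
\end{equation}
All terms on the right have mean zero, and entries of different terms are
uncorrelated.
\end{lemma}

\begin{proof}
To obtain~\eqref{eq:split}, collect the terms with $i=j$ in
\[
 (n-1)\bS=\sum_i\by_i\by_i^\top-\frac1n\sum_{i,j}\by_i\by_j^\top .
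\]
Each $\bA_i$ and $\bB_{ij}$ is square integrable, and it averages to zero
over any one of its observations when the others are held fixed. Of two
different terms, one involves an observation that the other does not.
Averaging over that observation first shows that the product of an entry of
one with an entry of the other has mean zero.
\end{proof}

The shrinkage problem is now solved by the Pythagorean theorem for the inner
product $\E[\tr(\bM^\top\bN)]$ of random matrices.

\begin{theorem}\label{th:general}
For any distribution with finite fourth order moments,
$\MSE(\bS_{\alpha,\beta})$ has a unique minimizer in $\R^2$, given by
$\alpha_o=(1-\beta_o)\eta$ and
\begin{equation}\label{eq:beta}
 \beta_o=\frac{\gamma-1}
 {(\gamma-1)+\kappa_*(2\gamma+p)/n+(\gamma+p)/(n-1)} .
\end{equation}
Moreover, $\beta_o\in[0,1)$, and the minimum value equals
$(1-\beta_o)\|\Sig-\eta\bI\|_\Fr^2$.
\end{theorem}

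\begin{proof}
By~\eqref{eq:kstar} and by independence, respectively,
\begin{align*}
 \E\|\bA_1\|_\Fr^2
  &=\E\|\by\|^4-\tr(\Sig^2)\\
  &=p\eta^2\{\gamma+p+\kappa_*(2\gamma+p)\},\\
 \E\|\bB_{12}\|_\Fr^2
  &=2\,\E\big[(\by_1^\top\by_2)^2+\|\by_1\|^2\|\by_2\|^2\big]\\
  &=2\{\tr(\Sig^2)+\tr(\Sig)^2\}=2p\eta^2(\gamma+p).
\end{align*}
Let $m=\E\|\bS-\Sig\|_\Fr^2$. Lemma~\ref{lem:split} and the identity
$\frac1n+\frac1{n(n-1)}=\frac1{n-1}$ give
\begin{align}
 m&=\frac{\E\|\bA_1\|_\Fr^2}{n}+\frac{\E\|\bB_{12}\|_\Fr^2}{2n(n-1)}\notag\\
  &=p\eta^2\Big\{\frac{\kappa_*(2\gamma+p)}n+\frac{\gamma+p}{n-1}\Big\},
  \label{eq:m}
\end{align}
and the first line shows that $m>0$.

Next, let $d=\|\Sig-\eta\bI\|_\Fr^2=p\eta^2(\gamma-1)$, and write
$\bS_{\alpha,\beta}-\Sig$ as
\[
 \beta(\bS-\Sig)-(1-\beta)(\Sig-\eta\bI)+\{\alpha-(1-\beta)\eta\}\bI .
\]
The three terms are orthogonal, because the first has mean zero, the other
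two are deterministic, and $\tr(\Sig-\eta\bI)=0$. Therefore,
\[
 \MSE(\bS_{\alpha,\beta})
 =\beta^2m+(1-\beta)^2d+p\{\alpha-(1-\beta)\eta\}^2 .
\]
With $\beta_o=d/(d+m)\in[0,1)$, the first two summands add up to
$(d+m)(\beta-\beta_o)^2+(1-\beta_o)d$. The minimum is thus $(1-\beta_o)d$,
and it is attained only at $\beta=\beta_o$, $\alpha=(1-\beta_o)\eta$.
Cancelling $p\eta^2$ in $d/(d+m)$ gives~\eqref{eq:beta}.
\end{proof}

In~\cite{OR}, the minimization is posed over $\alpha,\beta>0$. If $\gamma>1$,
the minimizer above lies in that region. If $\gamma=1$, it is the boundary
point $(\eta,0)$, as it is in~\cite{OR}.

\section{Oracle shrinkage parameters: elliptical distributions}\label{sec:ell}

The vector $\bx$ is \emph{elliptical} if the distribution of
$\bz=\Sig^{-1/2}\by$ is invariant under orthogonal transformations. This
includes every density proportional to $g(\by^\top\Sig^{-1}\by)$, which is
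the model of~\cite{OR}, but no density is needed. The \emph{elliptical
kurtosis} is one third of the marginal kurtosis, $\kappa=\kurt(y_1)/3$. It
remains to show that $\kappa_*=\kappa$.

\begin{lemma}\label{lem:mixed}
If $\bx$ is elliptical, then for all $\ba,\bb\in\R^p$,
\begin{equation}\label{eq:mixed}
 \E\big[(\ba^\top\by)^2(\bb^\top\by)^2\big]
 =(1+\kappa)(\saa\sbb+2\sab^2).
\end{equation}
\end{lemma}

\begin{proof}
Some orthogonal matrix maps $\Sig^{1/2}\ba$ to $\saa^{1/2}\be_1$. Hence
$\ba^\top\by=(\Sig^{1/2}\ba)^\top\bz$ is distributed as $\saa^{1/2}z_1$. All
nonzero projections therefore have the same kurtosis $3\kappa$, that is,
\begin{equation}\label{eq:K}
 \E\big[(\ba^\top\by)^4\big]=3(1+\kappa)\saa^2
 \quad\text{for all }\ba\in\R^p .
\end{equation}
Replacing $\ba$ by $\ba+t\bb$, we get for all $t\in\R$
\[
 \E\big[(\ba^\top\by+t\,\bb^\top\by)^4\big]
 =3(1+\kappa)(\saa+2t\sab+t^2\sbb)^2 .
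\]
Equating the coefficients of $t^2$ and dividing by six
gives~\eqref{eq:mixed}.
\end{proof}

The main theorem follows at once.

\begin{theorem}[{Ollila and Raninen~\cite[Theorem~3]{OR}}]\label{th:main}
For an elliptical distribution with finite fourth order moments, the oracle
shrinkage parameters are $\alpha_o=(1-\beta_o)\eta$ and
\[
 \beta_o=\frac{\gamma-1}
 {(\gamma-1)+\kappa(2\gamma+p)/n+(\gamma+p)/(n-1)} .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:mixed} with $\ba=\be_k$ and $\bb=\be_l$,
\begin{align*}
 \E\|\by\|^4=\sum_{k,l}\E[y_k^2y_l^2]
 &=(1+\kappa)\sum_{k,l}(\sigma_{kk}\sigma_{ll}+2\sigma_{kl}^2)\\
 &=(1+\kappa)\big\{\tr(\Sig)^2+2\tr(\Sig^2)\big\}.
\end{align*}
Hence $\kappa_*=\kappa$ in Theorem~\ref{th:general}.
\end{proof}

Two further statements of~\cite{OR} can be read off from the argument. First,
$\kappa$ is also described there through $r=\|\bz\|$. Summing
\eqref{eq:mixed} over all ordered pairs of columns $\ba,\bb$ of $\Sig^{-1/2}$
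gives $\E[r^4]=(1+\kappa)p(p+2)$, so the two descriptions agree.

Secondly, if $\bmu$ is known and $\bS$ is replaced by
$\frac1n\sum_i\by_i\by_i^\top$, then the second sum in~\eqref{eq:split} is
absent. This changes $n-1$ to $n$ in~\eqref{eq:m}, which gives the formula
of~\cite{O17}.

\section{Covariance matrix of the SCM}\label{sec:cov}

The covariance matrix of the SCM was not needed above, but it is of interest
in its own right. We derive it from the same two lemmas by looking at the
sample variances of two projections.

Here $\ve(\cdot)$ stacks the columns of a matrix and $\otimes$ is the
Kronecker product. The commutation matrix $\bK$ is the $p^2\times p^2$ matrix
with $\bK(\ba\otimes\bb)=\bb\otimes\ba$. By this definition, $\bK$ is
symmetric, satisfies $\bK^2=\bI$, commutes with $\Sig\otimes\Sig$, and fixes
$\ve(\bM)$ for every symmetric $\bM$.

\begin{theorem}[{Ollila and Raninen~\cite[Theorem~2]{OR}}]\label{th:cov}
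For an elliptical distribution with finite fourth order moments,
\begin{equation}\label{eq:cov}
\begin{split}
 \var(\ve(\bS))={}&\tau_1(\bI+\bK)(\Sig\otimes\Sig)\\
 &+\tau_2\ve(\Sig)\ve(\Sig)^\top,
\end{split}
\end{equation}
where $\tau_1=1/(n-1)+\kappa/n$ and $\tau_2=\kappa/n$.
\end{theorem}

\begin{proof}
We have $\ba^\top\bA_i\ba=(\ba^\top\by_i)^2-\saa$ and
$\ba^\top\bB_{ij}\ba=2(\ba^\top\by_i)(\ba^\top\by_j)$, and likewise for
$\bb$. Lemma~\ref{lem:split} and then Lemma~\ref{lem:mixed} give
\begin{align}
 &\cov(\ba^\top\bS\ba,\bb^\top\bS\bb)\notag\\
 &\quad=\frac{\E[(\ba^\top\by)^2(\bb^\top\by)^2]-\saa\sbb}{n}
   +\frac{2\sab^2}{n(n-1)}\label{eq:two}\\
 &\quad=2\tau_1\sab^2+\tau_2\saa\sbb .\notag
\end{align}
Let $\bD$ be the difference of the two sides of~\eqref{eq:cov}. Since
$(\ba\otimes\ba)^\top\ve(\bM)=\ba^\top\bM\ba$, we have just shown that
\[
 (\ba\otimes\ba)^\top\bD\,(\bb\otimes\bb)=0
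 \quad\text{for all }\ba,\bb\in\R^p .
\]
Each column $\be_k\otimes\be_l+\be_l\otimes\be_k$ of the symmetric matrix
$\bI+\bK$ is a linear combination of vectors $\ba\otimes\ba$, namely those
with $\ba=\be_k+\be_l$, $\be_k$, and $\be_l$. Hence
$(\bI+\bK)\bD(\bI+\bK)=\mathbf 0$. By the properties of $\bK$ listed above,
$\bK\bD=\bD\bK=\bD$, so this equation reads $4\bD=\mathbf 0$.
\end{proof}

Ellipticity entered only through~\eqref{eq:K}. Theorems~\ref{th:main}
and~\ref{th:cov} therefore hold whenever all nonzero projections of $\bx$
have the same kurtosis; see~\cite{YB} for nonelliptical distributions with
elliptical fourth moments. For Theorem~\ref{th:cov}, this condition is also
necessary. Indeed, \eqref{eq:two} does not use ellipticity, and comparing it
with~\eqref{eq:cov} at $\bb=\ba$ gives back~\eqref{eq:K}.

\section{Conclusion}\label{sec:concl}

The optimal shrinkage formula of Ollila and Raninen was proved for all
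$n\geq2$ and $p\geq1$ from two elementary facts: the error of the SCM is a
sum of uncorrelated terms, and all projections of an elliptical vector have
the same kurtosis. The first fact gives the form of the answer for any
distribution with finite fourth order moments, and the second identifies its
one remaining parameter. Together they also determine the covariance matrix
of the SCM.

\begin{thebibliography}{99}

\bibitem{LW}
O.~Ledoit and M.~Wolf, ``A well-conditioned estimator for large-dimensional
covariance matrices,'' \emph{J. Multivariate Anal.}, vol.~88, no.~2,
pp.~365--411, 2004.

\bibitem{O17}
E.~Ollila, ``Optimal high-dimensional shrinkage covariance estimation for
elliptical distributions,'' in \emph{Proc. EUSIPCO}, 2017, pp.~1639--1643,
arXiv:1706.10066.

\bibitem{OR}
E.~Ollila and E.~Raninen, ``Optimal shrinkage covariance matrix estimation
under random sampling from elliptical distributions,'' \emph{IEEE Trans.
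Signal Process.}, vol.~67, no.~10, pp.~2707--2719, 2019, arXiv:1808.10188.

\bibitem{Tyler}
D.~E. Tyler, ``Radial estimates and the test for sphericity,''
\emph{Biometrika}, vol.~69, no.~2, pp.~429--436, 1982.

\bibitem{ROT}
E.~Raninen, E.~Ollila, and D.~E. Tyler, ``On the variability of the sample
covariance matrix under complex elliptical distributions,''
arXiv:2108.08047, 2021.

\bibitem{O23}
E.~Ollila, ``Linear shrinkage of sample covariance matrix or matrices under
elliptical distributions: a review,'' arXiv:2308.04721, 2023.

\bibitem{Muirhead}
R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}.
New York: Wiley, 1982.

\bibitem{Kaplan}
E.~L. Kaplan, ``Tensor notation and the sampling cumulants of
$k$-statistics,'' \emph{Biometrika}, vol.~39, pp.~319--323, 1952.

\bibitem{HY}
T.~Himeno and T.~Yamada, ``Estimations for some functions of covariance
matrix in high dimension under non-normality and its applications,''
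\emph{J. Multivariate Anal.}, vol.~130, pp.~27--44, 2014.

\bibitem{Lewis}
M.~J. Lewis, ``Extending the oracle approximating shrinkage to general
distributions,'' arXiv:2610.22144, 2026.

\bibitem{Hoeffding}
W.~Hoeffding, ``A class of statistics with asymptotically normal
distribution,'' \emph{Ann. Math. Statist.}, vol.~19, no.~3, pp.~293--325,
1948.

\bibitem{vdV}
A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge: Cambridge
Univ. Press, 1998, ch.~11--12.

\bibitem{Kan}
R.~Kan, ``From moments of sum to moments of product,''
\emph{J. Multivariate Anal.}, vol.~99, no.~3, pp.~542--554, 2008.

\bibitem{YB}
K.-H. Yuan and P.~M. Bentler, ``On normal theory and associated test
statistics in covariance structure analysis under two classes of nonnormal
distributions,'' \emph{Statist. Sinica}, vol.~9, pp.~831--853, 1999.

\end{thebibliography}

\end{document}
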